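\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algorithmic}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\numberwithin{equation}{section}

\begin{document}
\title{Query Complexity of Strongly Convex Stochastic Optimal Control\\ with Linear Dynamics and Controlled Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many evaluations of the cost functions and their gradients are needed to compute, to accuracy $\eps$, the value of a stochastic optimal control (SOC) problem over adapted controls. The dynamics are linear, with bounded coefficients that are Lipschitz in time. The diffusion is controlled, does not depend on the state, and may degenerate. The costs are convex, $1$-strongly convex in the control, and have $\kappa$-Lipschitz gradients. All dimensions are at most $d$. For each $\kappa\ge1$ and all small $\eps$, an accelerated and nested form of the batch sample-wise algorithm of Sun and Bao needs at most $(d/\eps)^{C\sqrt\kappa\log(1/\eps)}$ evaluations. Our main result is that every randomized algorithm needs at least $\min(d,1/\eps)^{c\sqrt\kappa\log(1/\eps)}$ evaluations once $d\ge\log^2(1/\eps)$. Here $c$ and $C$ are absolute constants. Thus no method has cost polynomial in $d$ and $1/\eps$ on this class, even for $\kappa=1$. When $d$ is a fixed power of $1/\eps$, the two bounds agree up to a constant factor in the exponent, and the complexity is $\exp(\Theta(\sqrt\kappa\log^2(1/\eps)))$.
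\end{abstract}

\section{Introduction}
The stochastic maximum principle (SMP) expresses the gradient of the cost of a control problem through a backward SDE \cite{YZ}. It leads to gradient methods that need no grid in the state space, provided the backward equation can be handled by simulation. Early implementations solved that equation at each iteration \cite{Gong}. The sample-wise approach \cite{ABY,ABCS} replaces it by one backward sweep along a simulated path. For a diffusion that does not depend on the state, the sweep reads
\begin{equation}\label{intro}
Y_n=Y_{n+1}+h\,(b_x^{\top}Y_{n+1}+f_x),\qquad Z_n=Y_{n+1}\Delta W_n^{\top}/h .
\end{equation}
Sun and Bao \cite{SB} observe that the noise in the resulting gradient comes mainly from $Z_n$, which is present when the diffusion is controlled. They average over batches and obtain the error $\mathcal O(\sqrt{1/K+1/N^2})$ after $K$ iterations with $N$ time steps, under strong convexity. The cost is then polynomial in the reciprocal accuracy. Their analysis is for \emph{deterministic} controls.

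For \emph{adapted} controls the gradient is a conditional expectation. Convergence of SMP iterations is known in this case when the adjoint equation is solved exactly \cite{SS,JL}, and it is exponentially fast under strong convexity \cite{SS}. These results count iterations rather than work. Conditional expectations can be simulated recursively, as in sparse sampling \cite{KMN} and in first-order methods for multistage optimization \cite{LZ,ZJ,CCGZ}, but then each level of recursion multiplies the cost. Multilevel techniques reduce such costs to polynomial size for semilinear equations and BSDEs \cite{EHJK,HJKN,Grad} and for discounted Bellman equations \cite{BJKK}. See \cite{SHK} for nested problems with a fixed number of stages.

One might expect the same for a well-conditioned convex control problem. The classical lower bounds do not rule this out. Those for convex optimization \cite{NY,Nes} and for discounted planning \cite{KMN} are at most polynomial in $1/\eps$ at a fixed condition number or discount factor. The bound in \cite{CT} concerns deterministic algorithms and does not involve convexity. We show that the expectation is false when the diffusion is controlled.

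The main results are as follows. They concern the linear-convex problems of Assumption \ref{A1}, with $\kappa\ge1$ fixed and $\eps$ small. Cost is measured by the number of queries to the cost functions.
\begin{enumerate}
\item We combine the batch sample-wise gradient with a projection step and a damping step, and apply it to adapted controls. The algorithm finds the value to accuracy $\eps$ with $(d/\eps)^{C\sqrt\kappa\log(1/\eps)}$ queries (Theorem \ref{upper}). This part assembles known techniques.

\item For $d\ge\log^2(1/\eps)$, every randomized algorithm needs $\min(d,1/\eps)^{c\sqrt\kappa\log(1/\eps)}$ queries (Theorem \ref{lower}). This holds already for the unconstrained problem
\[
dX_t=(Du_t+F_t)\,dW_t,\qquad J(u)=\E\Big[\frac12\int_0^1|u_t|^2dt+g(X_1)\Big].
\]
The factor $\sqrt\kappa\log(1/\eps)$ is the iteration count of Nesterov's method. So when $d$ is a power of $1/\eps$, no algorithm does essentially better than multiplying the cost by a power of $d$ at each accelerated iteration. To our knowledge this is the first superpolynomial lower bound for strongly convex stochastic control with fixed horizon and condition number.

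\item If convex cone constraints on the control are allowed, the lower bound persists for costs with any fixed number of bounded higher derivatives. Only the constant $c$ changes.
\end{enumerate}

The lower bound rests on one observation. A few terminal values of a martingale with many small increments do not reveal \emph{which} Brownian motion drives it. An optimal controller of the diffusion does find this out, through $Z$. We build a convex problem that passes this information through many levels with almost no loss. Two further ingredients are borrowed. The levels are coupled as in the chain quadratic of Nemirovski--Yudin and Nesterov \cite{NY,Nes}. The query costs of the levels are multiplied by a simulation argument in the spirit of the conflict complexity of Gavinsky, Lee, Santha and Sanyal \cite{GLSS}. Recursion of logarithmic depth as a source of superpolynomial query bounds goes back at least to \cite{BV}.

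Section 2 states the problem and the cost model. Section 3 gives the algorithm, and Section 4 proves its convergence. Section 5, which is independent of Sections 3 and 4, proves the lower bound. Section 6 lists open questions. Two technical propositions are proved in the Appendix.

\section{Review of the SOC problem and the SMP}
Let $W$ be a Brownian motion in $\bR^{d_w}$ with augmented filtration $(\mathcal F_t)$. Consider
\begin{equation}\label{sde}
dX_t=(A_tX_t+B_tu_t)\,dt+(D_tu_t+F_t)\,dW_t,\qquad X_0=x_0\in\bR^{d_x},\quad 0\le t\le1,
\end{equation}
where $D_t:\bR^{d_u}\to\bR^{d_x\times d_w}$ is linear and $F_t\in\bR^{d_x\times d_w}$. Vectors and elements of $\bR^{d_x\times d_w}$ carry the Euclidean norm. Linear maps and higher derivatives carry the operator norm. Let $\mathcal U$ be the set of progressively measurable controls with values in $U\subset\bR^{d_u}$ and $\|u\|^2:=\E\int_0^1|u_t|^2dt<\infty$. The problem is to find
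\begin{equation}
v=\inf_{u\in\mathcal U}J(u),\qquad J(u)=\E\Big[\int_0^1f(t,X_t,u_t)\,dt+g(X_1)\Big].
\end{equation}

\begin{assumption}\label{A1}
For given $d\ge1$ and $\kappa\ge1$:
\begin{enumerate}[i.]
\item $d_x,d_w,d_u\le d$ and $|x_0|\le1$. The deterministic coefficients $A,B,D,F$ are bounded by $1$ and $1$-Lipschitz in $t$. The set $U$ is closed and convex, and $0\in U$.
\item The functions $g$ and $(x,u)\mapsto f(t,x,u)-\frac12|u|^2$ are convex. The gradients of $g$ and $f(t,\cdot,\cdot)$ are $\kappa$-Lipschitz.
\item At the origin, $g$, $f(t,\cdot,\cdot)$ and their gradients are bounded by $\kappa$. Moreover, $|f(t,x,u)-f(s,x,u)|\le\kappa|t-s|(1+|x|^2+|u|^2)$.
\end{enumerate}
\end{assumption}

An algorithm knows $A,B,D,F,U$ and $x_0$. It learns about $f$ and $g$ through \emph{queries}. A query returns the value and the gradient of one of them at any point the algorithm chooses. Queries may be adaptive. Randomness and all other computation are free. Let $Q(d,\kappa,\eps)$ be the least number of queries with which some algorithm returns, for every problem satisfying Assumption \ref{A1}, a number $\hat v$ with
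\begin{equation}\label{goal}
\bP(|\hat v-v|\le\eps)\ge2/3 .
\end{equation}
We write $c,C$ for positive absolute constants. Subscripts, as in $C_\kappa$, show the only parameters on which a constant depends.

\subsection{Stochastic Maximum Principle}
The Hamiltonian is $H=(A_tx+B_tu)\cdot y+\operatorname{tr}((D_tu+F_t)^\top z)+f(t,x,u)$. The adjoint process solves $dY_t=-\partial_xH\,dt+Z_t\,dW_t$ with $Y_1=\nabla g(X_1)$, and
\[
J'(u)_t=f_u(t,X_t,u_t)+B_t^\top Y_t+D_t^*Z_t .
\]
Under Assumption \ref{A1}, a control is optimal exactly when $u_t=\Pi_U(u_t-J'(u)_t)$, where $\Pi_U$ is the projection onto $U$; see \cite{YZ}. The proofs below use only the discrete form of this gradient.

\section{The algorithm}
In Sections 3 and 4 and in the Appendix we take $A=0$. This is no loss. If $\dot\Phi=A\Phi$ and $\Phi_0=I$, then passing to the state $\Phi_t^{-1}X_t$ removes $A$. It preserves the convexity conditions, multiplies the bounds in Assumption \ref{A1} by absolute constants, and turns one query into one query.

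Let $h=1/N$ and $t_n=nh$, and write $B_n,D_n,F_n$ for the coefficients at $t_n$. Let $w_n$ be the increment $\Delta W_n=W_{t_{n+1}}-W_{t_n}$ with each coordinate clipped to $[-1,1]$, and put $w=(w_0,\dots,w_{N-1})$. Let $\mathcal H^N$ be the Hilbert space of sequences $u_n=u_n(w_0,\dots,w_{n-1})$ with norm $\|u\|^2=h\sum_n\E|u_n|^2$. Its $U$-valued elements form the set $\mathcal U^N$. We identify them with piecewise constant controls.

The discrete state and cost are
\begin{equation}\label{disc}
\hat X_{n+1}=\hat X_n+hB_nu_n+(D_nu_n+F_n)w_n,\qquad
J_N(u)=\E\Big[h\sum_{n<N}f(t_n,\hat X_n,u_n)+g(\hat X_N)\Big],
\end{equation}
with $\hat X_0=x_0$. Put $v_N=\min_{\mathcal U^N}J_N$. As in \eqref{intro}, the sample-wise gradient along $w$ is defined by
\begin{gather*}
\hat Y_N=\nabla g(\hat X_N),\qquad \hat Y_n=\hat Y_{n+1}+hf_x(t_n,\hat X_n,u_n),\qquad \hat Z_n=\hat Y_{n+1}w_n^\top/h,\\
j'_n(u;w)=f_u(t_n,\hat X_n,u_n)+B_n^\top\hat Y_{n+1}+D_n^*\hat Z_n .
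\end{gather*}
To keep the update adapted, we attach each path of the batch to the history observed so far. Write
\[
w\oplus_nw'=(w_0,\dots,w_{n-1},w'_n,\dots,w'_{N-1}).
\]
Algorithm \ref{alg} uses this gradient in Nesterov's method, in the form given in \cite{GL}.

\begin{algorithm}[h]
\caption{Accelerated batch sample-wise algorithm for adapted controls.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Integers $N,M,K,M'$; the weight $q=\Lambda^{-1/2}$, with $\Lambda$ from Proposition \ref{basic}; $u^0=p^0=0$.
\FOR{$k=0,\dots,K-1$}
\STATE Draw and store independent copies $w^{k,1},\dots,w^{k,M}$ of $w$. Put $z^k=(u^k+qp^k)/(1+q)$.
\STATE Batch gradient: $\bar j^k_n(w)=\frac1M\sum_{i=1}^Mj'_n(z^k;\,w\oplus_nw^{k,i})$.
\STATE Projection: $p^{k+1}_n=\Pi_U\big((1-q)p^k_n+qz^k_n-q\bar j^k_n\big)$.
\STATE Damping: $u^{k+1}=(1-q)u^k+qp^{k+1}$.
\ENDFOR
\RETURN The control $u^K$, and the average $\hat v$ of its pathwise cost in \eqref{disc} over $M'$ fresh copies of $w$.
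\end{algorithmic}
\end{algorithm}

Given the stored batches, the iterates are elements of $\mathcal U^N$. They are not tabulated. To evaluate $(u^{k+1},p^{k+1})$ along one path, the algorithm recursively evaluates $(u^k,p^k)$ along $NM+1$ paths.

\section{Proof of convergence}
We first list two propositions, which are proved in the Appendix. Assumption \ref{A1} is in force throughout this section.

\begin{proposition}\label{basic}
The functional $J_N$ is $1$-strongly convex on $\mathcal H^N$. Its gradient is $\Lambda$-Lipschitz with $\Lambda=C\kappa\ge1$, and
\[
J_N'(u)_n=\E[\,j'_n(u;w)\mid w_0,\dots,w_{n-1}],\qquad h\sum_n\E|j'_n(u;w)|^2\le C_\kappa dN^2(1+\|u\|^2).
\]
The minimizer $u^{*}$ of $J_N$ on $\mathcal U^N$ satisfies $\|u^*\|\le C_\kappa$, and $J_N(0)-v_N\le C_\kappa$.
\end{proposition}

\begin{proposition}\label{time}
For $u\in\mathcal U^N$ we have $|J(u)-J_N(u)|\le C_\kappa\sqrt h\,(1+\|u\|^2)$. If $N\ge d$, then $|v_N-v|\le C_\kappa(dh)^{1/3}$.
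\end{proposition}

\begin{lemma}\label{lyap}
Let $\mathcal E_k=J_N(u^k)-v_N+\frac12\|p^k-u^*\|^2$. If $M\ge C_\kappa dN^2$, then
\[
\E\,\mathcal E_K\le C_\kappa\big(e^{-qK/4}+dN^2/M\big).
\]
\end{lemma}
\begin{proof}
Write $u,p,z$ for the iterates at step $k$ and $u^+,p^+$ for the next ones. Put $e=\bar j^k-J_N'(z)$ and $l(y)=J_N(z)+\langle J_N'(z),y-z\rangle$. Define
\[
\Xi(y)=q\,l(y)+\frac q2\|y-z\|^2+\frac{1-q}2\|y-p\|^2 .
\]
We have $u^+-z=q\,(p^+-(1-q)p-qz)$ and $\Lambda q^2=1$. Smoothness and convexity therefore give
\[
J_N(u^+)\le l(u^+)+\tfrac12\|p^+-(1-q)p-qz\|^2\le(1-q)J_N(u)+\Xi(p^+).
\]
The point $p^+$ minimizes the $1$-strongly convex function $\Xi+q\langle e,\cdot\rangle$ over $\mathcal U^N$. Hence
\[
\Xi(p^+)\le\Xi(u^*)-\tfrac12\|p^+-u^*\|^2+q\langle e,u^*-p^+\rangle .
\]
Strong convexity of $J_N$ gives $\Xi(u^*)\le qv_N+\frac{1-q}2\|p-u^*\|^2$. Together these yield $\mathcal E_{k+1}\le(1-q)\mathcal E_k+q\|e\|\sqrt{2\mathcal E_{k+1}}$. By Young's inequality,
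\[
\mathcal E_{k+1}\le(1-q/2)\,\mathcal E_k+2q\|e\|^2 .
\]
Given the earlier batches and $w_0,\dots,w_{n-1}$, the $M$ summands of $\bar j_n^k$ are independent and have mean $J_N'(z)_n$. Also $\|z-u^*\|^2\le2\mathcal E_k$, because this holds for both $u$ and $p$. Proposition \ref{basic} then gives $\E\|e\|^2\le\sigma(1+\E\mathcal E_k)$ with $\sigma=C_\kappa dN^2/M$. If $\sigma\le1/8$, we obtain $\E\mathcal E_{k+1}\le(1-q/4)\E\mathcal E_k+2q\sigma$. Since $\mathcal E_0\le C_\kappa$, the claim follows.
\end{proof}

We now state the first main theorem.

\begin{theorem}\label{upper}
Let $\kappa\ge1$, $d\ge1$ and $0<\eps\le\eps_0(\kappa)$. With suitable parameters, Algorithm \ref{alg} satisfies \eqref{goal} and $\E J(u^K)\le v+\eps$ on every problem of Assumption \ref{A1}. It uses at most $(d/\eps)^{C\sqrt\kappa\log(1/\eps)}$ queries, where $C$ is absolute.
\end{theorem}
\begin{proof}
Take
\[
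N=\lceil C_\kappa d\eps^{-3}\rceil,\qquad M=\lceil C_\kappa dN^2/\eps\rceil,\qquad K=\lceil4\sqrt\Lambda\log(C_\kappa/\eps)\rceil .
\]
For large enough $C_\kappa$ we have $|v_N-v|\le\eps/3$ and $\E\mathcal E_K\le\eps/18$. Proposition \ref{time} then gives $\E J(u^K)\le v+\eps$. By Markov's inequality, $0\le J_N(u^K)-v_N\le\eps/3$ with probability at least $5/6$.

Let $\Sigma_k=1+\sup_{n,w}\max(|u^k_n|,|p^k_n|)$. Since $|w_n|\le\sqrt d$, at step $k$ we have $|\hat X_n|\le C\sqrt dN\Sigma_k$ and $|j'_n|\le C_\kappa dN^2\Sigma_k$. As $0\in U$, it follows that $\Sigma_K\le(C_\kappa dN^2)^K$. The pathwise cost of $u^K$ is thus bounded by $(C_\kappa dN^2)^{2K+1}$. Take $M'=\lceil54\eps^{-2}(C_\kappa dN^2)^{4K+2}\rceil$. Chebyshev's inequality gives $|\hat v-J_N(u^K)|\le\eps/3$ with probability at least $5/6$. This proves \eqref{goal}.

Let $Q_k$ be the number of queries used to evaluate $(u^k,p^k)$ along one path. Then $Q_0=0$ and $Q_{k+1}\le(NM+1)Q_k+NM(N+1)$. The total is at most $M'(N+1)(NM+1)^K\le(C_\kappa d/\eps)^{CK}$. For small $\eps$ we have $C_\kappa\le1/\eps$, which gives the stated bound.
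\end{proof}

\section{Proof of the lower bound}
We construct a random tree whose root label is hard to infer from its leaves. We then give a convex program whose value reveals that label. Finally we realize the program as a control problem.

\subsection{Hiding a label in a tree}
Fix $\kappa\ge1$, an integer $L\ge1$, and a power of two $R\ge4$. Put
\[
P=\lceil8\kappa^2\rceil,\qquad \nu=\frac1{2\kappa},\qquad n_0=(P^2R)^2 .
\]
A \emph{block} is a string of $\ell=n_0(P+1)+\log_2R$ signs. We read it as a string $\omega$ of $n_0$ \emph{rounds} $\omega_t=(\omega_{t,0},\dots,\omega_{t,P})$, followed by a number $\rho\in\{1,\dots,R\}$. The sign $\omega_{t,i}$ has \emph{class} $i$. The signs that encode $\rho$ have class $0$. A \emph{node} of depth $j\le L$ is a string of $j$ blocks. The nodes of depth $L$ are the leaves.

Each node has a \emph{type} in $\{0,\dots,P\}$. The type of the root is $1$ or $2$, and the other types are generated downwards. For an integer $S$ let
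\[
\Theta(S)=1+\big(\lfloor S/(PR)\rfloor\bmod P\big),\qquad m(S)=\dist(S,PR\,\mathbb Z).
\]
At a node of type $s$, draw a fair sign $\gamma(\omega_{<t})$ for every string $\omega_{<t}$ of fewer than $n_0$ rounds. Also draw a uniform permutation $\pi_\omega$ of $\{1,\dots,R\}$ for every $\omega$. All draws, at all nodes, are independent. The child $(\omega,\rho)$ receives the type
\begin{equation}\label{gate}
s'=\begin{cases}\Theta(S)&\text{if }\pi_\omega(\rho)\le m(S),\\0&\text{otherwise,}\end{cases}
\qquad\text{where } S=\#\{t:\gamma(\omega_{<t})\,\omega_{t,s}=1\}.
\end{equation}

Let $\mathcal M_i$ be the linear span of the functions on a block of the form
\[
(\text{a sign of class }i)\times(\text{a function of the signs before it}).
\]
Under the uniform measure, $\mathcal M_0,\dots,\mathcal M_P$ are orthogonal, and their sum is the space of centered functions. Let $e_1,\dots,e_P$ be the standard basis of $\bR^P$.

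\begin{lemma}\label{facts}
Fix any $s,\gamma,\pi$, and let the block be uniformly distributed.
\begin{enumerate}[(a)]
\item The law of $(S,s')$ does not depend on $s,\gamma,\pi$. The conditional law of $s'$ given $\omega$ depends only on $S$.
\item Every centered function of $S$ belongs to $\mathcal M_s$.
\item $|\E e_{\Theta(S)}|\le\nu$ and $\bP(s'=0)\le\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given all signs before $\omega_{t,s}$, the products $\gamma(\omega_{<t'})\omega_{t',s}$ with $t'\ge t$ are independent and fair. So $S$ is binomial with parameters $n_0$ and $1/2$. For the same reason, the conditional expectation of a function of $S$ changes only when a sign of class $s$ is revealed. This gives (b). Given $\omega$, we have $s'=\Theta(S)$ with probability $\min(1,m(S)/R)$. This gives (a).

The binomial weights are unimodal and at most $n_0^{-1/2}$. Hence each residue class modulo $P^2R$ has probability at most $1/(P^2R)+n_0^{-1/2}=2/(P^2R)$. It follows that $|\E e_{\Theta}|^2\le\max_i\bP(\Theta=i)\le2/P\le\nu^2$. Likewise $\bP(s'=0)\le\bP(m(S)<R)\le4/P\le\nu$.
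\end{proof}

\begin{lemma}\label{hide}
Suppose an algorithm queries the types of at most $Q$ leaves. Suppose that, for each of the two root types, it identifies the root type with probability at least $2/3$. Then $Q\ge\frac13(\sqrt R/3)^L$.
\end{lemma}
\begin{proof}
We may assume that no query is repeated. We first show how to answer queries to the children of one node while rarely reading the type of that node.

\emph{The simulator.} It runs $P+1$ coupled copies of \eqref{gate}, one for each possible type $s$, and draws random values only when they are needed. The permutations are common to all copies. When a history $\omega_{<t}$ occurs for the first time, in a query whose next round is $\omega_t$, the simulator draws one fair sign $\xi$. It sets $\gamma^s(\omega_{<t})=\xi\,\omega_{t,s}$ in copy $s$. In each copy the new sign is fair and independent of the past, so each copy has the correct law. If all copies give the same answer, the simulator returns it. Otherwise it reads the true type and returns the answer of that copy. In either case it returns the answer of the true copy.

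\emph{The copies stay close.} Call a pair $(\omega_{<t},\omega_t)$ a step. Call it \emph{original} if it was taken when $\omega_{<t}$ first occurred. An original step contributes equally to $S$ in all copies. After a query takes a step that was never taken before, all its later histories are new, so its later steps are original. Hence each query after the first creates at most one non-original step. At the $i$th query to this node, the values of $S$ in all copies therefore lie in an interval of length at most $i-1$.

If these values have the same $\Theta$, their margins $m(S)$ differ by at most $i-1$. If not, a multiple of $PR$ lies between the smallest and the largest, and all margins are at most $i-1$. In both cases at most $i-1$ values of $\pi_\omega(\rho)$ cause a disagreement. Given everything drawn before it, $\pi_\omega(\rho)$ is uniform on at least $R-i+1$ values. For $i\le\sqrt R$, the conditional probability of a disagreement is thus at most $2/\sqrt R$. If $T$ is the number of queries to the children of this node, then
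\[
\bP(\text{its type is read})\le\frac2{\sqrt R}\,\E T+\bP(T>\sqrt R)\le\frac3{\sqrt R}\,\E T .
\]

\emph{Iteration.} Run independent simulators at all nodes of depth $j-1$. They turn an algorithm that queries depth $j$ into one that queries depth $j-1$. The law of the output is unchanged, and the expected number of queries is multiplied by at most $3/\sqrt R$. After $L$ such steps we have an algorithm whose only input is the root type. It reads this input with probability at most $(3/\sqrt R)^LQ$. Its runs on the two inputs coincide unless it does so. This probability must therefore be at least $\frac23-\frac13$.
\end{proof}

\subsection{A convex program that reveals the label}
In this subsection the tree of types is any fixed realization of the construction above. Expectations refer to a uniformly random leaf, whose type we call $s_L$.

Let $\mathcal K=\{(\alpha,y)\in\bR\times\bR^P:\alpha\ge|y|\}$ and $G=\lambda\dist(\cdot,\mathcal K)^2$, where $\lambda>0$. The polar cone of $\mathcal K$ is $-\mathcal K$. So $G$ is convex, and $\nabla G=2\lambda\Pi_{-\mathcal K}$ is $2\lambda$-Lipschitz. We will use
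\begin{equation}\label{G}
|\nabla_yG|\le-\partial_\alpha G,\qquad |y|\le\alpha-\lambda^{-1}\partial_\alpha G(\alpha,y),\qquad G(\alpha,0)=\lambda\min(\alpha,0)^2 .
\end{equation}
The first relation says that $\nabla G\in-\mathcal K$. The second follows from the first and from $(\alpha,y)-\nabla G/(2\lambda)\in\mathcal K$.

The variables of the program are $\bR^P$-valued functions $y_{j,i}$ of the leaf, for $1\le j\le L$ and $1\le i\le P$. Each coordinate of $y_{j,i}$ must belong to $\mathcal M_{j,i}$, the span of the functions
\[
(\text{a sign of class $i$ in block $j$})\times(\text{a function of all signs before it}).
\]
Put $a_j=\sum_iy_{j,i}$. We denote coordinates by superscripts, and use the conventions $a_L^0=0$ and $y_{L+1,i}=0$. The \emph{links} are the vectors
\[
z=(0,y_{1,1})\qquad\text{and}\qquad z=(a_j^i,\,y_{j+1,i}),\quad1\le j\le L,\ 1\le i\le P .
\]
For $c_*,\theta>0$, the program is
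\begin{equation}\label{program}
\min_y\ \E\Big[\frac{c_*}2\sum_{j,i}|y_{j,i}|^2+\sum_{\text{links }z}G(z)-\theta\,a_L^{s_L}\Big].
\end{equation}

The idea is as follows. The last term pulls $a_L$ in the direction given by the type of the leaf. If the parent has type $s$, only $y_{L,s}$ can respond. Its length then pulls $a_{L-1}$ in the direction $e_s$, and so on up to the root. Many types are used so that the vector $e_\Theta$ is almost centered, which keeps the loss at each level small.

\begin{lemma}\label{gap}
Let $\kappa/800\le\lambda\le\kappa$ and $0<c_*\le60$. The value of \eqref{program} depends on the tree only through the root type $s$. Call it $\mathcal V_s$. For an absolute constant $C_1$,
\[
\mathcal V_1-\mathcal V_2\ge\Gamma\theta^2,\qquad \Gamma:=\frac{e^{-2C_1L/\sqrt\kappa}}{20\sqrt\kappa}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: dynamic programming.} Consider a node of depth $j\ge1$ and type $s$, and suppose $a_j=a$. We claim that the optimal remaining cost is the convex function
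\begin{equation}\label{ctg}
\mathcal C_j(s,a)=\Psi_j(a^s)+\sum_{i\ne s}G(a^i,0)\quad(s\ge1),\qquad
\mathcal C_j(0,a)=\mathrm{const}_j+\sum_iG(a^i,0).
\end{equation}
Here $\Psi_L(\alpha)=G(\alpha,0)-\theta\alpha$ and, with $(S,s')$ as in Lemma \ref{facts},
\begin{equation}\label{rec}
\Psi_{j-1}(\alpha)=\min\Big\{\E\Big[G(\alpha,y)+\frac{c_*}2|y|^2+\mathcal C_j(s',y)\Big]:\ y=y(S)\in\bR^P,\ \E y=0\Big\}.
\end{equation}

The claim is clear for $j=L$. Assume it for some $j\ge2$. At a node of depth $j-1$ and type $s$, we must minimize
\[
\E\Big[\sum_i\Big(G(a^i,y_i)+\frac{c_*}2|y_i|^2\Big)+\mathcal C_j\Big(s',\sum_iy_i\Big)\Big]
\]
over $y_i$ with coordinates in $\mathcal M_i$, $1\le i\le P$. These $y_i$ do not depend on $\rho$. After averaging over $\rho$, Lemma \ref{facts}(a) shows that the integrand is a convex function of $(y_i)$ which depends on $\omega$ only through $S$.

By Lemma \ref{facts}(b) and orthogonality, $\E[y_i|S]=0$ for $i\ne s$. If $s\ge1$, any centered function of $S$ is an admissible $y_s$. By Jensen's inequality we may replace each $y_i$ by $\E[y_i|S]$. This gives \eqref{ctg} and \eqref{rec} at depth $j-1$, with $\mathrm{const}_{j-1}=\E\,\mathcal C_j(s',0)$. Partial minimization preserves convexity, so the claim follows.

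The same argument applies at the root, where the only link is $(0,y_{1,1})$. It gives $\mathcal V_1=\Psi_0(0)$. It also shows that $\mathcal V_2$ is the minimum in \eqref{rec}, for $j=1$, with the term $G(\alpha,y)\ge0$ deleted. Hence
\begin{equation}\label{root}
\mathcal V_1-\mathcal V_2\ge\Psi_0(0)-\Psi_0(\alpha)\qquad\text{for every }\alpha .
\end{equation}

\emph{Step 2: slow decay of the slope.} Let $y$ be the minimizer in \eqref{rec} at $\alpha$. Keeping $y$ fixed gives a differentiable function that touches the convex function $\Psi_{j-1}$ from above at $\alpha$. So $\Psi_{j-1}$ is differentiable, and
\[
\phi_{j-1}(\alpha):=-\Psi_{j-1}'(\alpha)=\E[-\partial_\alpha G(\alpha,y)].
\]
Each $\phi_j=-\Psi_j'$ is nonnegative and nonincreasing. Put $\mu=10\sqrt\kappa$. We prove by backward induction that
\begin{equation}\label{slope}
\phi_j(\alpha)\ge\theta_j-\mu\alpha\quad(\alpha\ge0),\qquad \theta_j=\theta e^{-C_1(L-j)/\sqrt\kappa}.
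\end{equation}
This holds for $j=L$. Assume it for $j$, fix $\alpha\ge0$, and write $\phi=\phi_{j-1}(\alpha)$. By \eqref{G},
\begin{equation}\label{two}
\E|\nabla_yG(\alpha,y)|\le\phi,\qquad \E|y|\le\alpha+\phi/\lambda .
\end{equation}

Let $\bar e=\E e_\Theta$ and $e=e_{\Theta(S)}-\bar e$. This is an admissible variation of $y$, and $|e|\le1+\nu$ by Lemma \ref{facts}(c). The first-order condition in \eqref{rec} gives
\begin{equation}\label{foc}
\E\big[-e\cdot\nabla\mathcal C_j(s',y)\big]=\E\big[e\cdot(\nabla_yG+c_*y)\big]\le(1+\nu)\big(\phi+c_*\E|y|\big).
\end{equation}
To bound the left side from below, recall that $s'\in\{0,\Theta\}$. By \eqref{ctg} and \eqref{G},
\[
-\nabla\mathcal C_j(s',y)=\mathbf 1_{s'\ne0}\,\phi_j(y^\Theta)\,e_\Theta+\eta,
\]
where $\eta$ has nonnegative coordinates and $|\eta|\le2\lambda|y|$. We have
\[
e\cdot\eta\ge-\bar e\cdot\eta\ge-2\lambda\nu|y|,\qquad e\cdot e_\Theta\ge1-\nu,\qquad
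\phi_j(y^\Theta)\ge\phi_j(|y|)\ge\max(0,\theta_j-\mu|y|).
\]
Since $\bP(s'\neq0)\ge1-\nu$, the left side of \eqref{foc} is at least $(1-\nu)^2\theta_j-(\mu+2\lambda\nu)\E|y|$.

Now $2\lambda\nu+(1+\nu)c_*\le100$. Combining \eqref{two} and \eqref{foc}, we obtain
\[
(1-\nu)^2\theta_j\le(\mu+100)\,\alpha+\beta\phi,\qquad \beta:=1+\nu+\frac{\mu+100}\lambda .
\]
Since $\lambda\le\kappa$, we have $\mu\beta\ge\mu+\mu^2/\lambda\ge\mu+100$. Therefore $\phi\ge(1-\nu)^2\beta^{-1}\theta_j-\mu\alpha$. Since $\lambda\ge\kappa/800$, we have $\beta\le1+C/\sqrt\kappa$. So $(1-\nu)^2\beta^{-1}\ge e^{-C_1/\sqrt\kappa}$ for an absolute $C_1$, and \eqref{slope} is proved.

Finally, take $\alpha=\theta_0/\mu$ in \eqref{root} and integrate \eqref{slope}. This gives $\mathcal V_1-\mathcal V_2\ge\theta_0^2/(2\mu)=\Gamma\theta^2$.
\end{proof}

\subsection{The control problem}
We now state the second main theorem.

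\begin{theorem}\label{lower}
There is an absolute constant $c>0$ such that, for $\kappa\ge1$, $0<\eps\le\eps_0(\kappa)$ and $d\ge\log^2(1/\eps)$,
\[
Q(d,\kappa,\eps)\ge\min(d,1/\eps)^{\,c\sqrt\kappa\log(1/\eps)} .
\]
The bound holds on each of the following subclasses of Assumption \ref{A1}. In both, $A=0$, $D$ is constant, $f=\frac12|u|^2$, and only $g$ is unknown.
\begin{enumerate}[(i)]
\item $B=0$ and $U=\bR^{d_u}$.
\item For a fixed integer $r\ge3$, the function $g$ is $C^\infty$ with derivatives of orders $3,\dots,r$ bounded by $1$, and $U$ is a product of a linear space and second-order cones. In this case $c$ and $\eps_0$ also depend on $r$.
\end{enumerate}
\end{theorem}
\begin{proof}
In case (i) put $r=2$.

\emph{Step 1: the dynamics.} Let $n_b=L\ell$ be the number of signs in a leaf. Use independent scalar Brownian motions $W^0$ and $W^{j,i}$, for $1\le j\le L$ and $1\le i\le P$. If the $b$th sign lies in block $j$ and has class $i\ge1$, put $W^{[b]}=W^{j,i}$. If it has class $0$, put $W^{[b]}=W^0$.

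Divide $[0,\frac12]$ into consecutive equal intervals $I_1,\dots,I_{n_b}$, and let $\varphi_b(t)=\dist(t,\bR\setminus I_b)$. The state $(x,y,a)$ starts at zero and solves
\[
dx_b=\varphi_b(t)\,dW^{[b]},\qquad dy_{j,i}=\tfrac12u_{j,i}\,dW^{j,i},\qquad da_j=\tfrac12\sum_iu_{j,i}\,dW^{j,i},
\]
with controls $u_{j,i}\in\bR^P$. These coefficients satisfy Assumption \ref{A1}. Indeed $|Du|^2=\frac12|u|^2$, and the $\varphi_b$ are $1$-Lipschitz with non-overlapping supports.

From now on $x,y,a$ also denote the values at time $1$. The $x_b$ are independent centered Gaussians with variance $1/(96n_b^3)$. So $\operatorname{sgn}x$ is a uniformly random leaf. Let $s(x)$ be its type. We have $a_j=\sum_iy_{j,i}$, and the It\^o isometry gives
\begin{equation}\label{iso}
\E|a|^2=\E|y|^2=\tfrac14\|u\|^2 .
\end{equation}

\emph{Step 2: an idealized cost in case (i).} Take $\lambda=\kappa/4$. On the whole state space define
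\[
g^\circ=\tfrac18\big(|x|^2+|y|^2+|a|^2\big)+\sum_{\text{links }z}G(z),\qquad g^{\rm id}=g^\circ-\theta a_L^{s(x)} .
\]
Different links involve different coordinates, so $\nabla g^\circ$ is $(\frac14+\frac\kappa2)$-Lipschitz. Let $v^{\rm id}$ be the value of the control problem with terminal cost $g^{\rm id}$. We claim that, if the root has type $s$,
\begin{equation}\label{ideal}
v^{\rm id}=\tfrac18\E|x|^2+\mathcal V_s .
\end{equation}

By \eqref{iso}, the cost of a control is $\frac18\E|x|^2$ plus the expectation in \eqref{program}, with $c_*=9/2$. By martingale representation, $\operatorname{sgn}x_b$ is an It\^o integral over $I_b$ against $W^{[b]}$. So is its product with any function of the earlier signs. This has two consequences.
\begin{itemize}
\item Every feasible point of \eqref{program} is attained by a control that vanishes after time $\frac12$.
\item For every control, the coordinates of $y_{j,i}$ are centered and orthogonal to all such products for which $W^{[b]}$ is not $W^{j,i}$. So $\E[y\,|\operatorname{sgn}x]$ is feasible in \eqref{program}. By Jensen's inequality its cost is no larger.
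\end{itemize}
This proves \eqref{ideal}.

\emph{Step 3: an idealized cost in case (ii).} For each link $z$ add a state $\zeta_z\in\bR^{1+P}$. It starts at zero and solves $d\zeta_z=(t-\frac12)_+\tilde u_z\,dt$, with a control $\tilde u_z\in\mathcal K$. Put
\[
\lambda'=\frac\kappa8,\qquad \lambda=\frac{\lambda'^2}{12+\lambda'}\in\Big[\frac\kappa{800},\kappa\Big],\qquad \tau=\frac{12\lambda'}{12+\lambda'}\le\min(12,\lambda').
\]
Replace $g^\circ$ by the quadratic form
\[
g^\circ=\tfrac18\big(|x|^2+|y|^2+|a|^2\big)+\lambda'\sum_{\text{links }z}|z-\zeta_z|^2+\tau\sum_{i\ge2}|y_{1,i}|^2 .
\]
Its gradient is again $(\frac14+\frac\kappa2)$-Lipschitz.

At time $1$ we have $\zeta_z\in\mathcal K$, and $\frac12\int_0^1|\tilde u_z|^2dt\ge12|\zeta_z|^2$ by the Cauchy--Schwarz inequality. Every square integrable $\mathcal F_{1/2}$-measurable $\zeta_z\in\mathcal K$ is reached with equality, by the control $\tilde u_z=24(t-\frac12)_+\zeta_z$. Completing the square gives
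\[
\min_{\zeta\in\mathcal K}\big\{12|\zeta|^2+\lambda'|z-\zeta|^2\big\}=G(z)+\tau|z|^2 .
\]
The additional quadratic terms sum to $\tau(|y|^2+|a|^2)$. Hence the argument of Step 2 gives \eqref{ideal} again, now with $c_*=\frac92+4\tau\le60$.

\emph{Step 4: smoothing.} From here on both cases are treated together. Fix a smooth $\psi:\bR\to[0,1]$ that equals $0$ on $[-\frac12,\frac12]$ and $1$ outside $[-1,1]$. With $\Gamma$ from Lemma \ref{gap}, put
\[
\delta=\frac{\Gamma^2}{640\,n_b^{5/2}},\qquad \theta=c_r\Big(\frac\delta{n_b}\Big)^r,\qquad \chi(x)=\prod_b\psi(x_b/\delta),\qquad
g=g^\circ-\theta\chi(x)\sin\big(a_L^{s(x)}\big).
\]
The function $\chi$ vanishes near every coordinate hyperplane. So $g-g^\circ$ is smooth, and \emph{a query to $g$ can be answered by querying at most one leaf}.

Locally, $g-g^\circ$ depends on at most $n_b+1$ coordinates. Its derivative of order $i\le r$ therefore has norm at most $C_r\theta(n_b/\delta)^i$. Choose $c_r\le1$ so that these norms are at most $\frac14$. Then $g$ is convex, because of the term $\frac18(|x|^2+|a|^2)$ in $g^\circ$. Its gradient is Lipschitz with constant $\frac12+\frac\kappa2\le\kappa$. Both $g$ and $\nabla g$ vanish at the origin. Thus $g$ meets all the requirements of the theorem.

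Next we compare $v$ with $v^{\rm id}$. For either terminal cost, the zero control has cost $\frac18\E|x|^2$. By \eqref{iso}, a control $u$ has cost at least $\frac18\E|x|^2+\frac12\|u\|^2-\frac12\theta\|u\|$. So both infima can be restricted to $\|u\|\le\theta$. Moreover,
\[
|g-g^{\rm id}|\le\theta\big(|a_L|^2+|a_L|\mathbf 1_{\chi\ne1}\big),\qquad \bP(\chi\ne1)\le10\,n_b^{5/2}\delta=\Gamma^2/64 .
\]
Since $\theta\le\Gamma/8$, the Cauchy--Schwarz inequality gives $|v-v^{\rm id}|\le\theta^3+\theta^2\Gamma/8\le\Gamma\theta^2/4$.

By \eqref{ideal} and Lemma \ref{gap}, the values $v$ for the two root types lie on opposite sides of a known interval of length $\Gamma\theta^2/2$. If $\Gamma\theta^2>4\eps$, an algorithm satisfying \eqref{goal} thus identifies the root type with probability at least $2/3$. By Lemma \ref{hide}, it needs at least $\frac13(\sqrt R/3)^L$ queries.

\emph{Step 5: the parameters.} Let
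\[
d'=\min\big(d,\eps^{-1/(21r)}\big),\qquad L=\Big\lfloor\frac{\sqrt\kappa\log(1/\eps)}{6C_1(4r+1)}\Big\rfloor ,
\]
and let $R$ be the largest power of two not exceeding $(d')^{1/5}$. The following statements hold once $\eps$ is small in terms of $\kappa$ and $r$.

We have $d'\ge\log^2(1/\eps)$, so $1\le L\le C_\kappa\sqrt{d'}$ and $R\ge4$. The number $n_b$ and all three dimensions are at most
\[
CLP^5R^2\le C_\kappa(d')^{9/10}\le d' .
\]
The choice of $\delta$ and $\theta$ then gives
\[
\Gamma\theta^2=c_r'\,\Gamma^{4r+1}n_b^{-7r}\ge c_{r,\kappa}\,\eps^{1/3}\eps^{1/3}>4\eps .
\]
Finally, $\sqrt R/3\ge(d')^{1/11}$ and $d'\ge\min(d,1/\eps)^{1/(21r)}$. Substituting in $\frac13(\sqrt R/3)^L$ proves the theorem.
\end{proof}

\begin{remark}
The proof is unchanged if a query returns all existing derivatives of $g$ at the chosen point. So the bound also covers methods that use second-order adjoints. It covers any training procedure that accesses $g$ through such queries.
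\end{remark}

Theorems \ref{upper} and \ref{lower} combine to give the following.

\begin{corollary}\label{sharp}
Fix $\alpha>0$ and let $d=\lceil\eps^{-\alpha}\rceil$. For every $\kappa\ge1$ and all sufficiently small $\eps$,
\[
c_\alpha\sqrt\kappa\,\log^2(1/\eps)\le\log Q(d,\kappa,\eps)\le C_\alpha\sqrt\kappa\,\log^2(1/\eps).
\]
In particular, there is no $\kappa\ge1$ for which $Q(d,\kappa,\eps)$ is bounded by a polynomial in $d$ and $1/\eps$.
\end{corollary}

\section{Conclusion and future outlook}
For deterministic controls, the noise in the sample-wise $Z$ term costs one polynomial factor \cite{SB}. For adapted controls, Algorithm \ref{alg} pays a polynomial factor at each of its $\sqrt\kappa\log(1/\eps)$ iterations. Under Assumption \ref{A1}, and when $d$ is a power of $1/\eps$, Corollary \ref{sharp} shows that no redesign of the estimator can improve more than the constant in the exponent. The algorithm is meant to locate this barrier. We do not propose it as a practical solver.

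The lower bound is a worst-case statement about queries. It does not address algorithms that exploit an explicit formula for $g$. Our hard problems have degenerate noise and a time-dependent coefficient $F$. They also use either a control constraint or a cost with no control on its third derivative. We do not settle what happens when one of these features is removed. We also leave open the sharp exponent when $d$ and $1/\eps$ are not polynomially related.

\section{Appendix}
In this section constants may depend on $\kappa$, unless they are called absolute. They never depend on $N$ or on the dimensions.

\medskip\noindent Proof for \textbf{Proposition \ref{basic}}.
\begin{proof}
The increments satisfy $\E w_n=0$ and $\E w_nw_n^\top\preceq hI$. So $u\mapsto\hat X_n$ is affine from $\mathcal H^N$ to $L^2$, with an absolute Lipschitz constant. With Assumption \ref{A1}(ii), this gives the convexity and smoothness claims.

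Summation by parts shows that the derivative of $J_N$ in the direction $u'$ is
\[
\E\sum_n\Big[hf_u\cdot u'_n+\hat Y_{n+1}\cdot\big(hB_nu'_n+(D_nu'_n)w_n\big)\Big]=h\,\E\sum_nj'_n\cdot u'_n .
\]
This identifies the gradient. The moment bound follows from $\E|\hat Y_{n+1}|^2\le C(1+\|u\|^2)$ and $|\hat Z_n|\le\sqrt dN|\hat Y_{n+1}|$.

Finally, $J_N(0)\le C$. Supporting hyperplanes at the origin give $J_N(u)\ge\frac12\|u\|^2-C(1+\|u\|)$. These two bounds imply the last claims.
\end{proof}

\noindent Proof for \textbf{Proposition \ref{time}}. We use Krylov's idea of mollifying the discrete value function \cite{Kry}, and keep track of the dimension.
\begin{proof}
\emph{Step 1: step controls.} Let $u$ equal $u_n\in L^2(\mathcal F_{t_n})$ on $[t_n,t_{n+1})$, and define $J_N(u)$ by \eqref{disc}. The coordinates of $\Delta W_n-w_n$ are independent and centered, with variance at most $3h^2$. The It\^o isometry and the time regularity of the coefficients give
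\[
\E|X_1-\hat X_N|^2+\sum_n\int_{t_n}^{t_{n+1}}\E|X_t-\hat X_n|^2dt\le Ch(1+\|u\|^2).
\]
The gradients of the costs grow at most linearly. Together with Assumption \ref{A1}(iii), this yields $|J(u)-J_N(u)|\le C\sqrt h(1+\|u\|^2)$. In particular $v\le v_N+C\sqrt h$.

\emph{Step 2: the discrete value function.} Put $V_N=g$ and
\begin{equation}\label{bell}
V_n(x)=\min_{u\in U}\Big\{hf(t_n,x,u)+\E V_{n+1}\big(x+hB_nu+(D_nu+F_n)w_n\big)\Big\}.
\end{equation}
Then $v_N=V_0(x_0)\le J_N(u)$ for every $U$-valued control of Step 1. Minimization over $u$ preserves joint convexity and upper bounds on second differences in $x$. So $V_n$ is convex with a $C$-Lipschitz gradient. The cost bounds in the preceding proof give $|V_n(x)|\le C(1+|x|^2)$. Hence $|\nabla V_n(x)|\le C(1+|x|)$.

The expression minimized in \eqref{bell} is $h$-strongly convex in $u$. Its gradient at $u=0$ is at most $Ch(1+|x|)$. For the diffusion term, this follows by subtracting $\nabla V_{n+1}(x)$ and using $\E w_n=0$. So the minimizer has norm at most $C(1+|x|)$. We also have $\E|\sigma w_n|^4\le3h^2|\sigma|^4$ for every matrix $\sigma$. Gronwall's inequality now bounds the fourth moments of the optimal discrete state and control, uniformly in $n$ and $N$.

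Step controls on dyadic grids are dense in $\mathcal U$. Step 1 therefore gives $\limsup v_N\le v$ along powers of two. Thus the discrete optimal controls form a minimizing sequence for $J$, and they satisfy
\begin{equation}\label{four}
\sup_t\E|u_t|^4\le C .
\end{equation}
It remains to show that $v_N\le J(u)+C(dh)^{1/3}$ for every $u\in\mathcal U$ satisfying \eqref{four}.

\emph{Step 3: comparison.} Let $\eta=h^{1/6}d^{-1/3}$, so that $d\eta^2=\sqrt h/\eta=(dh)^{1/3}\le1$. A superscript $\eta$ denotes convolution in $x$ with $\mathcal N(0,\eta^2I)$. Then $0\le V_n^\eta-V_n\le Cd\eta^2$, and the same holds for $f$. The Hessian of $V_n^\eta$ is bounded by $C$. It is also $(C/\eta)$-Lipschitz, because translating the Gaussian by $x$ changes it by at most $|x|/\eta$ in total variation.

Write $\E_n$ for conditional expectation given $\mathcal F_{t_n}$. Set
\[
\bar u=\frac1h\E_n\int_{t_n}^{t_{n+1}}u_t\,dt\in U,\qquad \bar\Delta=hB_n\bar u+(D_n\bar u+F_n)w_n,\qquad \Delta=X_{t_{n+1}}-X_{t_n}.
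\]
Insert $\bar u$ in \eqref{bell} and average over the Gaussian shifts of $x$. This gives
\begin{equation}\label{sub}
V_n^\eta(X_{t_n})\le hf^\eta(t_n,X_{t_n},\bar u)+\E_nV^\eta_{n+1}(X_{t_n}+\bar\Delta).
\end{equation}

By \eqref{four}, we have $\|\bar\Delta\|_{L^4}+\|\Delta-\bar\Delta\|_{L^2}\le C\sqrt h$ and $\|\E_n(\Delta-\bar\Delta)\|_{L^2}\le Ch^2$. Up to errors of $L^2$ norm $Ch$, the variables $\bar\Delta$ and $\Delta-\bar\Delta$ equal
\[
(D_n\bar u+F_n)\Delta W_n\qquad\text{and}\qquad\int_{t_n}^{t_{n+1}}D_n(u_t-\bar u)\,dW_t .
\]
By the choice of $\bar u$, the conditional cross-covariance matrix of these two terms vanishes. Now use convexity, and expand $\nabla V^\eta_{n+1}$ to first order at $X_{t_n}$:
\begin{align*}
\E V^\eta_{n+1}(X_{t_{n+1}})-\E V^\eta_{n+1}(X_{t_n}+\bar\Delta)
&\ge\E\big[\nabla V^\eta_{n+1}(X_{t_n}+\bar\Delta)\cdot(\Delta-\bar\Delta)\big]\\
&\ge-C\big(h^2+h^{3/2}+h^{3/2}/\eta\big).
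\end{align*}
The three errors come from the constant term, the linear term and the remainder.

Jensen's inequality and the regularity of $f$ give
\[
h\,\E f^\eta(t_n,X_{t_n},\bar u)\le\E\int_{t_n}^{t_{n+1}}f(t,X_t,u_t)\,dt+Ch\big(d\eta^2+\sqrt h\big).
\]
Take expectations in \eqref{sub} and sum over $n$. We obtain
\[
v_N\le V_0^\eta(x_0)\le J(u)+C\big(d\eta^2+\sqrt h/\eta\big)\le J(u)+C(dh)^{1/3}.\qedhere
\]
\end{proof}

\end{document}
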